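\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\theoremstyle{remark}
\newtheorem{observation}{Observation}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{The Number of Test Points in the Vector Barankin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barankin matrices built from different test points are in general not comparable in the L\"owner order. It is shown that, for a $d$-dimensional estimand, one set of at most $(4d-1)m$ test points gives a matrix that dominates all the matrices with $m$ test points, up to a factor arbitrarily close to one, whenever these are bounded. Nothing is assumed about the correlations of the likelihood ratios. Some Gaussian models require $(2d-1)m$ points, and for $d=2$ the exact number is $3m$. If averages of Barankin matrices are allowed, the optimal expected number of points is $(2+o(1))dm$ as $d\to\infty$. The proof combines a fixed point argument with a theorem on the inertia of principal submatrices.
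\end{abstract}

\section{Introduction}

Barankin's bound for the variance of an unbiased estimator, \cite{Bar}, is a supremum over finite sets of parameter values, called test points. In applications only a few test points are used, see e.g.\ \cite{MH}, and a single one gives the Hammersley--Chapman--Robbins bound, \cite{CR,Ham}. When the estimand $\g(\theta)$ has $d$ components, a set $\tau$ of test points gives a $d\times d$ matrix $V(\tau)$. Cernuschi-Fr\'{\i}as, \cite{CF}, proved that the least covariance of an unbiased estimator is the supremum of these matrices in the L\"owner order, provided that they are bounded. He also observed that two of them may be incomparable. Thus for $d\ge2$ there may be no best choice of $m$ test points, because each of the infinitely many linear combinations $a^T\g$ may call for its own. The question studied here is how many test points one matrix needs in order to be as good as all these choices at once.

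Call $N(d,m)$ the number that suffices, in every model and for every $\epsilon>0$, to obtain $V(\tau)\ge(1-\epsilon)V(\sigma)$ for all sets $\sigma$ of $m$ points. Since it may depend neither on the model nor on $\epsilon$, it is not evident that this number is finite. We prove that
\[
(2d-1)\,m\;\le\;N(d,m)\;\le\;\min\Bigl\{4d-1,\ \frac{d(d+1)}2\Bigr\}\,m .
\]
For averages of Barankin matrices we obtain the sharp asymptotic constant, which is $2$. For a single matrix and $d\ge3$ a gap of a factor about two remains, and we do not close it.

The problem reduces to choosing a principal submatrix of a Gram matrix $C$, and the closest earlier work treats the case $C=I$. The sets sought are then the volumetric spanners of Hazan and Karnin, \cite{HK}, a discrete form of the designs of Kiefer and Wolfowitz, \cite{KW}. In that case $2d-1$ points suffice, by maximizing a determinant, see \cite{MO} and \cite{BMV}, Lemma 3.4. These arguments use that the contributions of different points add up, which is false for correlated likelihood ratios. For general $C$, the results on column subset selection in \cite{Alt,CXX} control one norm of a residual, with estimates that depend on the spectrum of $C$ or of its submatrices. The theory of designs for correlated observations in \cite{PHM} gives a convex relaxation, which is rounded heuristically. We know of no earlier bound for $d\ge 2$ that is independent of both $C$ and $\epsilon$.

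Section \ref{sec:form} states the problem, and Section \ref{sec:mat} reduces it to one about matrices. In Section \ref{sec:reg} a regularized version is solved by a fixed point argument. Section \ref{sec:inertia} contains the theorem on principal submatrices that removes the regularization. The upper bounds are derived in Section \ref{sec:upper}. Section \ref{sec:opt} gives the lower bounds, the Main Theorem, and its consequences for sparse approximation and experimental design.

\section{Formalization of the test point problem}\label{sec:form}

\subsection{Basic hypothesis}

All vectors and matrices are real. For symmetric matrices, $X\ge Y$ means that $X-Y$ is non-negative definite. We write $[n]=\{1,\dots,n\}$.

Let $\{\PP_\theta:\theta\in\Theta\}$ be a family of probability measures with an arbitrary index set, let $\theta_T\in\Theta$ be the true index, and let $\g:\Theta\to\R^d$ be the function to be estimated. These data will be called a \emph{model}. Put $\h(\theta)=\g(\theta)-\g(\theta_T)$. All models are assumed to satisfy the following.

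\begin{hypothesis}\label{hyp}
\leavevmode
\begin{enumerate}
\item For each $\theta$, the density $\pi(\theta)=d\PP_\theta/d\PP_{\theta_T}$ exists and belongs to $L_2(\PP_{\theta_T})$.
\item If a finite sum $\sum_i\alpha_i\pi(\theta_i)$ vanishes almost surely, then $\sum_i\alpha_i\h(\theta_i)=0$.
\end{enumerate}
\end{hypothesis}

The first item is Barankin's postulate. The second is the compatibility condition of \cite{CF}, which is necessary for an unbiased estimator to exist. It says that there is a linear map $L$, from the span of the densities to $\R^d$, with $L\pi(\theta)=\h(\theta)$. In particular $L1=0$.

\subsection{Barankin matrices}

\begin{definition}
For a finite set $\tau\subseteq\Theta$, let $U(\tau)$ be the span of the functions $\pi(\theta)-1$, $\theta\in\tau$. The \emph{Barankin matrix} $V(\tau)$ is the symmetric matrix given by
\begin{equation}\label{eq:V}
a^TV(\tau)\,a=\max\bigl\{(a^TLu)^2:\ u\in U(\tau),\ \|u\|_{L_2}\le1\bigr\},\qquad a\in\R^d .
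\end{equation}
A model is \emph{$m$-bounded} if the collection $\{V(\sigma):|\sigma|\le m\}$ is bounded.
\end{definition}

\begin{observation}
Suppose that the functions $\pi(\theta)-1$, $\theta\in\tau$, have an invertible Gram matrix $C$, and let $G$ have columns $\h(\theta)$. Then $V(\tau)=GC^{-1}G^T$. This is the matrix of \cite{CF}, Definition 7.1, for the points of $\tau$ together with $\theta_T$, which we do not count as a test point. By the Cauchy--Schwarz inequality, $\mathrm{Cov}_{\theta_T}(\psi)\ge V(\tau)$ for every unbiased estimator $\psi$ with finite covariance. If such an estimator exists, the model is therefore $m$-bounded for all $m$.
\end{observation}

\subsection{The Main Problem}

\begin{problem}[Main Problem]\label{prob:main}
Find the least number $N(d,m)$ such that, for every $m$-bounded model with values in $\R^d$ and every $\epsilon>0$, there is a set $\tau$ with $|\tau|\le N(d,m)$ and
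\begin{equation}\label{eq:dom}
V(\tau)\ge(1-\epsilon)\,V(\sigma)\qquad\text{for all }\sigma\subseteq\Theta\text{ with }|\sigma|\le m .
\end{equation}
\end{problem}

An average of Barankin matrices is again a lower bound for the covariance. This suggests a second version of the problem.

\begin{problem}[Averaged Problem]\label{prob:avg}
Find the corresponding number $\overline N(d,m)$ when $\tau$ is a random set with finitely many values, and $|\tau|$, $V(\tau)$ are replaced by $\E|\tau|$, $\E V(\tau)$.
\end{problem}

The factor $1-\epsilon$ is needed because even a scalar bound may not attain its supremum. If $\Theta$ is finite, then some $\tau$ serves for arbitrarily small $\epsilon$, and hence for $\epsilon=0$. Both problems are answered in Theorem \ref{th:main}.

\section{Matrix form of the problem}\label{sec:mat}

A \emph{pair} $(C,G)$ consists of a positive definite $n\times n$ matrix $C$ and a $d\times n$ matrix $G$ with columns $z_1,\dots,z_n$. For $S\subseteq[n]$, let $C_S$ be the principal submatrix and $G_S$ the column submatrix indexed by $S$. Put $W(S)=G_SC_S^{-1}G_S^T$, with $W(\emptyset)=0$. Then
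\begin{equation}\label{eq:W}
a^TW(S)\,a=\max\bigl\{(a^TG\alpha)^2:\ \supp\alpha\subseteq S,\ \alpha^TC\alpha\le1\bigr\},
\end{equation}
so that $W(S)$ increases with $S$. We write $W(t)=W(\{t\})=z_tz_t^T/C_{tt}$.

\begin{definition}
A set $S$ is \emph{dominating} if $W(S)\ge W(t)$ for all $t\in[n]$. A random set $S$ is dominating if $\E W(S)\ge W(t)$ for all $t\in[n]$. Let $\kappa(d)$ be the supremum, over all $n$ and all pairs, of the least size of a dominating set. Let $\overline\kappa(d)$ be the supremum of the least expected size of a dominating random set.
\end{definition}

\begin{observation}
To bound $\kappa(d)$ it is not enough to use that $W(S)\ge W(t)$ for $t\in S$. For example, let $n\ge2$ and $z_t=(\cos(\pi t/n),\sin(\pi t/n))^T$. The matrix $(z_nz_n^T+\sin^2(\pi/n)I)^{-1}$ is above $z_tz_t^T$ for every $t<n$, but not for $t=n$. By symmetry, none of these $n$ constraints follows from the others.
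\end{observation}

\begin{theorem}\label{th:red}
$N(d,m)=m\,\kappa(d)$ and $\overline N(d,m)=m\,\overline\kappa(d)$. Neither number decreases if only finite families of Gaussian measures with identity covariance are admitted as models.
\end{theorem}

\begin{proof}
1) \emph{Upper bounds.} Take an $m$-bounded model and $0<\delta<1$. The set
\[
Z=\{Lu:\ u\in U(\sigma),\ \|u\|_{L_2}\le1,\ |\sigma|\le m\}
\]
is bounded, and $\beta(a)=\sup_{z\in Z}|a^Tz|$ satisfies $\beta(a)^2=\sup_{|\sigma|\le m}a^TV(\sigma)a$. We may assume $Z\ne\{0\}$. The function $\beta$ is a norm on the span of $Z$. By compactness of the unit sphere of that span, there are $z_1,\dots,z_n\in Z$ with
\[
\max_t\,(a^Tz_t)^2\ge(1-\delta)\,\beta(a)^2
\]
for all $a$ in the span, and hence for all $a\in\R^d$.

Write $z_t=Lu_t$ with $u_t\in U(\sigma_t)$, $\|u_t\|_{L_2}\le1$ and $|\sigma_t|\le m$. Let $G$ have columns $z_t$, and let $C$ be the Gram matrix of the $u_t$ plus $\delta I$. For $S\subseteq[n]$ put $\tau=\bigcup_{t\in S}\sigma_t$, so that $|\tau|\le m|S|$. If $\alpha$ is feasible in \eqref{eq:W}, then $u=\sum_t\alpha_tu_t$ is feasible in \eqref{eq:V}, and $Lu=G\alpha$. Hence $V(\tau)\ge W(S)$. Since $C_{tt}\le1+\delta$, a dominating set $S$ gives
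\[
a^TV(\tau)\,a\ge\frac{1-\delta}{1+\delta}\,\beta(a)^2\qquad\text{for all }a .
\]
For small $\delta$ this implies \eqref{eq:dom}. The same argument applies to random sets after taking expectations.

2) \emph{Lower bounds.} Fix a pair $(C,G)$ and an integer $r\ge1$. For a vector $\alpha$ indexed by $[n]\times[m]$, put $\bar\alpha_t=m^{-1}\sum_j\alpha_{tj}$. Define a positive definite matrix $C^{(r)}$ by
\[
\alpha^TC^{(r)}\alpha=\bar\alpha^TC\bar\alpha+r\sum_{t,j}(\alpha_{tj}-\bar\alpha_t)^2 .
\]
For small $\gamma>0$ the matrix with entries $\log(1+\gamma C^{(r)}_{ii'})$ is positive definite. It is then the Gram matrix of some vectors $\mu_i\in\R^{nm}$, $i\in[n]\times[m]$. Consider the model
\[
\PP_{\theta_T}=\mathcal N(0,I),\qquad \PP_i=\mathcal N(\mu_i,I),\qquad
\g(\theta_T)=0,\qquad \g(t,j)=\sqrt\gamma\,z_t/m .
\]
The functions $\pi(i)-1$ have inner products $\exp(\mu_i^T\mu_{i'})-1=\gamma C^{(r)}_{ii'}$. So the densities are linearly independent, Hypothesis \ref{hyp} holds, and for $\tau\subseteq[n]\times[m]$ the Barankin matrix $V_r(\tau)$ is given by
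\[
a^TV_r(\tau)\,a=\max\bigl\{(a^TG\bar\alpha)^2:\ \supp\alpha\subseteq\tau,\ \alpha^TC^{(r)}\alpha\le1\bigr\}.
\]
Let $S(\tau)$ be the set of those $t$ for which $\{t\}\times[m]\subseteq\tau$. Taking $\alpha_{tj}$ independent of $j$ shows that $V_r(\tau)\ge W(S(\tau))$. As $r\to\infty$ the maximizers stay bounded, because $C^{(r)}\ge C^{(1)}$. Any limit point of them has $\alpha_{tj}=\bar\alpha_t$ for all $t,j$, so that $\supp\bar\alpha\subseteq S(\tau)$. Hence $V_r(\tau)\to W(S(\tau))$.

Suppose that $N$ points suffice for each of these models, and apply \eqref{eq:dom} with $\epsilon=1/r$ and $\sigma=\{t\}\times[m]$. We obtain $\tau_r$ with $|\tau_r|\le N$ and $V_r(\tau_r)\ge(1-1/r)W(t)$ for all $t$. Along a subsequence $\tau_r$ equals a fixed set $\tau$. Then $S(\tau)$ is dominating, and $m|S(\tau)|\le N$. For random sets, take instead a subsequence along which the laws of $\tau_r$ converge.
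\end{proof}

\section{Regularization setup}\label{sec:reg}

\subsection{Definitions}

Multiplying $z_t$ and the $t$-th row and column of $C$ by a positive number does not change any $W(S)$. We may also replace $\R^d$ by the range of $G$, the case $G=0$ being trivial. So for the upper bounds we assume that
\[
C_{tt}=1\quad\text{for all }t,\qquad \operatorname{rank}G=d .
\]

Instead of keeping or discarding the index $t$, we add $1/w_t$ to the $t$-th diagonal entry of $C$. This is the virtual noise of P\'azman and M\"uller, see \cite{PHM}. For $w\in(0,\infty)^n$ define
\begin{gather*}
D=\operatorname{diag}(1/w_t),\qquad A=(C+D)^{-1},\qquad F=GAG^T,\qquad M=F^{-1},\\
\Lambda=AG^TM,\qquad \Gamma=\Lambda^TD\Lambda,\qquad Q=A-\Lambda F\Lambda^T,\\
J=GD^{-1}G^T=\sum_tw_tz_tz_t^T,\qquad M_s=M+s\,\Gamma\quad(s=0,1).
\end{gather*}
All these matrices are continuous in $w$. The value $s=1$ will serve for Problem \ref{prob:main}, and $s=0$ for Problem \ref{prob:avg}. From the definitions,
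\begin{equation}\label{eq:id}
G\Lambda=I,\qquad (C+D)\Lambda=G^TM,\qquad \Lambda^TC\Lambda=M-\Gamma,\qquad GQ=0 .
\end{equation}
In particular $\Gamma$ is positive definite, and $M\ge\Gamma$.

\subsection{A trace inequality and a fixed point}

\begin{lemma}\label{lem:trace}
For every $w$ and for $s=0,1$ we have $\tr(JM_s)\ge d$ and
\begin{equation}\label{eq:trace}
0\le\tr(CQ)\le\sum_tw_t-\tr(JM_s)+(1+s)\,d .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Pi=I-\Lambda G$. Since $GA=F\Lambda^T$, we have $Q=\Pi A\Pi^T$. Also $0\le A\le D^{-1}$, so that
\[
0\le\tr(CQ)\le\tr(D^{-1}\Pi^TC\,\Pi).
\]
Expanding with \eqref{eq:id},
\[
\Pi^TC\,\Pi=C-G^T(M+\Gamma)G+D\Lambda G+G^T\Lambda^TD .
\]
As $C_{tt}=1$ and $\tr(\Lambda G)=d$, it follows that
\[
\tr(D^{-1}\Pi^TC\,\Pi)=\sum_tw_t-\tr(JM_1)+2d .
\]
This proves \eqref{eq:trace} for $s=1$.

Next, $\tr(J\Gamma)$ is the squared Frobenius norm of $D^{1/2}\Lambda GD^{-1/2}$. This matrix is idempotent of rank $d$, so it fixes $d$ orthonormal vectors, and $\tr(J\Gamma)\ge d$. The case $s=0$ now follows from the case $s=1$. Finally, $M_s\ge\Gamma$ gives $\tr(JM_s)\ge d$.
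\end{proof}

The map used in the next proof is modelled on the multiplicative algorithm for optimal designs, \cite{STT}. Only the existence of a fixed point is needed.

\begin{lemma}\label{lem:fix}
Let $s\in\{0,1\}$ and $0<\lambda<1$. There is $w\in(0,\infty)^n$ such that
\[
z_t^TM_sz_t<1/\lambda\quad\text{for all }t,\qquad\text{and}\qquad\tr(CQ)<(1+s)\,d .
\]
\end{lemma}

\begin{proof}
Put $\eta=(1-\lambda)d/(2n)$ and $\Omega=(n\eta+2d)/(1-\lambda)$, and define
\[
\Phi(w)_t=\eta+\lambda\,w_t\,z_t^TM_sz_t ,
\]
where $M_s$ is evaluated at $w$. By \eqref{eq:trace},
\[
\sum_t\Phi(w)_t=n\eta+\lambda\tr(JM_s)\le n\eta+\lambda\sum_tw_t+2d .
\]
Hence the continuous map $\Phi$ sends the non-empty compact convex set $\{w:\ w_t\ge\eta,\ \sum_tw_t\le\Omega\}$ into itself. By Brouwer's theorem it has a fixed point $w$. There $w_t(1-\lambda z_t^TM_sz_t)=\eta>0$, which gives the first assertion. Moreover,
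\[
\sum_tw_t-\tr(JM_s)=n\eta-(1-\lambda)\tr(JM_s)\le n\eta-(1-\lambda)d<0 ,
\]
and \eqref{eq:trace} gives the second.
\end{proof}

\section{Inertia of principal submatrices}\label{sec:inertia}

The following theorem turns weights into a set. The trace in it acts as a barrier function in the sense of Batson, Spielman and Srivastava, \cite{BSS}. Related selections of submatrices are obtained with interlacing polynomials in \cite{Rav,CXX}. The proof given here uses only rank one updates.

\subsection{The Theorem}

\begin{theorem}\label{th:inertia}
Let $K$ be a symmetric $n\times n$ matrix that is positive definite on a subspace of codimension at most $d$. Let $D\ge0$ be a diagonal matrix such that $K+D$ has $d$ negative eigenvalues. Then $K+D$ is invertible, and there is a set $S\subseteq[n]$ such that $K_S$ has $d$ negative eigenvalues and
\[
|S|\le\tr\bigl(K(K+D)^{-1}\bigr).
\]
\end{theorem}

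\subsection{Proof of the theorem}

The hypothesis on $K$ is preserved by adding a non-negative diagonal matrix and by passing to a principal submatrix. A matrix satisfying it has at most $d$ eigenvalues that are not positive. So if it has at least $d$ negative eigenvalues, then it has exactly $d$, and it is invertible.

We use induction on the number of non-zero entries of $D$. If $D=0$, the trace equals $n$ and we take $S=[n]$. Otherwise choose $t$ with $\delta=D_{tt}>0$, let $e_t$ be the $t$-th coordinate vector, and put
\[
B=(K+D)^{-1},\qquad v=Be_t,\qquad b=B_{tt}=v^T(K+D)v,\qquad c=v^TKv .
\]
Note that $c\le b$. There are two cases.

1) \emph{Suppose $c\le0$.} Replace $D$ by $D'=D-\delta e_te_t^T$. Since $K+D'\le K+D$, the new matrix also has $d$ negative eigenvalues and is invertible. The two determinants have the same sign, so their quotient $1-\delta b$ is positive. By the Sherman--Morrison formula,
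\[
(K+D')^{-1}=B+\frac{\delta}{1-\delta b}\,vv^T .
\]
Thus the trace changes by $\delta c/(1-\delta b)\le0$.

2) \emph{Suppose $c>0$.} Then $b>0$. Delete the $t$-th row and column of $K$ and of $D$. Since $(K+D)v=e_t$, the vector $v$ is orthogonal to the hyperplane $\{x:x_t=0\}$ with respect to the form $K+D$. It lies outside that hyperplane, since $v_t=b$, and the form is positive on it. By Sylvester's law of inertia, the submatrix of $K+D$ still has $d$ negative eigenvalues. Its inverse, completed with a zero row and column, is $B-vv^T/b$. Thus the trace changes by $-c/b<0$.

In both cases the hypotheses are preserved, $D$ has one non-zero entry fewer, and the trace does not increase. This completes the induction. \qed

\section{Small dominating sets}\label{sec:upper}

\subsection{Linear bounds}

\begin{theorem}\label{th:4d}
$\kappa(d)\le4d-1$.
\end{theorem}

\begin{proof}
Fix $0<\lambda<1$, take $w$ from Lemma \ref{lem:fix} with $s=1$, and put
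\[
K=C-G^TM_1G .
\]
This matrix is positive definite on $\ker G$, which has codimension $d$. From \eqref{eq:id},
\[
(K+D)\Lambda=-G^T\Gamma,\qquad (K+D)Q=I-G^T\Lambda^T .
\]
The first identity gives $\Lambda^T(K+D)\Lambda=-\Gamma$. Hence $K+D$ has $d$ negative eigenvalues, and $\Lambda^TK\Lambda=-2\Gamma$. The two identities together give
\[
(K+D)^{-1}=Q-\Lambda\Gamma^{-1}\Lambda^T .
\]
Since $KQ=CQ$, we obtain
\[
\tr\bigl(K(K+D)^{-1}\bigr)=\tr(CQ)+2d<4d .
\]
By Theorem \ref{th:inertia} there are a set $S$ with $|S|\le4d-1$ and a $d$-dimensional space of vectors supported in $S$ on which $K$ is negative definite. This space meets $\ker G$ only at zero, so $G$ maps it onto $\R^d$. Consequently, for each $t\in[n]$ there is $\alpha$ supported in $S$ with
\[
G\alpha=z_t,\qquad \alpha^TC\alpha\le z_t^TM_1z_t<1/\lambda .
\]
By \eqref{eq:W}, $W(S)\ge\lambda z_tz_t^T=\lambda W(t)$ for all $t$. There are finitely many sets $S$, so one of them serves for values of $\lambda$ arbitrarily close to $1$. That set is dominating.
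\end{proof}

For random sets the rounding is done by determinantal sampling. The expectation formula \eqref{eq:dpp} below is known, see \cite{MDK}.

\begin{theorem}\label{th:2d}
$\overline\kappa(d)\le2d$.
\end{theorem}

\begin{proof}
Fix $0<\lambda<1$ and take $w$ from Lemma \ref{lem:fix} with $s=0$. We have the expansion
\[
\det(C+D)=\sum_{S\subseteq[n]}\det(C_S)\prod_{t\notin S}D_{tt}.
\]
Draw $S$ with probability proportional to its term in this sum. Differentiating the expansion with respect to $C$ in a direction $X$, with $D$ fixed, gives
\begin{equation}\label{eq:dpp}
\tr(AX)=\E\tr(C_S^{-1}X_S).
\end{equation}
The choice $X=G^Taa^TG$ shows that $\E W(S)=F$. The choice $X=C$ shows that
\[
\E|S|=\tr(CA)=\tr(CQ)+\tr\bigl(F(M-\Gamma)\bigr)<2d .
\]
Since $z_t^TF^{-1}z_t<1/\lambda$, the Cauchy--Schwarz inequality gives $F\ge\lambda z_tz_t^T$. Now let $\lambda\to1$ along a sequence for which the laws of $S$ converge.
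\end{proof}

\subsection{A bound for low dimensions}

The next bound improves Theorem \ref{th:4d} when $d\le6$. It uses only that $W(S)$ increases with $S$.

\begin{theorem}\label{th:quad}
$\kappa(d)\le d(d+1)/2$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the family of subsets of $[n]$ with at most $p=d(d+1)/2$ elements, and suppose that none of them is dominating. Write $\langle X,Y\rangle=\tr(XY)$. For each $S\in\mathcal S$ choose an index $t(S)$, a matrix $X_S=a_Sa_S^T$ with $\|a_S\|=1$, and a number $\gamma_S$ such that
\begin{equation}\label{eq:wit}
\langle W(S),X_S\rangle<\gamma_S<\langle W(t(S)),X_S\rangle .
\end{equation}
Up to scaling, there are finitely many non-zero relations $\sum_Sr_SX_S=0$ with minimal support. After a small change of the $\gamma_S$, we may assume that $\sum_Sr_S\gamma_S\ne0$ for each of them.

For $X$ in the convex hull $\mathcal P$ of the $X_S$, consider the linear program
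\[
\text{maximize }\sum_Sc_S\gamma_S\quad\text{subject to}\quad c_S\ge0,\quad\sum_Sc_SX_S=X .
\]
Taking traces gives $\sum_Sc_S=1$, so a maximizer exists. The matrices $X_S$ in the support of a maximizer are linearly independent. Otherwise that support would carry a minimal relation, and adding a small multiple of it would increase the objective. Applying this to the midpoint of two maximizers shows that the maximizer $c(X)$ is unique. Its support $I(X)$ has at most $p$ elements, so that
\[
S^*(X)=\{t(S):S\in I(X)\}\in\mathcal S .
\]

Suppose that $X_k\to X$ and that $I(X_k)=I$ for all $k$. A limit point $c$ of the $c(X_k)$ is feasible for $X$ and is supported in $I$. If a feasible $c'$ were better than $c$, then for small $\epsilon>0$ the vector $c(X_1)+\epsilon(c'-c)$ would be feasible for $X_1$ and better than $c(X_1)$. Hence $c=c(X)$, and $S^*(X)\subseteq S^*(X_k)$. Every sequence has a subsequence on which $I(X_k)$ is constant. It follows that the correspondence
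\[
X\longmapsto\operatorname{conv}\{X_S:\ S\in\mathcal S,\ S\supseteq S^*(X)\}
\]
on $\mathcal P$ has a closed graph. Its values are non-empty and convex, so by Kakutani's theorem it has a fixed point $X$.

Put $S^*=S^*(X)$ and $c=c(X)$. We have $X=\sum_Sc'_SX_S$ for a probability vector $c'$ carried by sets that contain $S^*$. By monotonicity of $W$ and \eqref{eq:wit},
\[
\langle W(S^*),X\rangle<\sum_Sc'_S\gamma_S\le\sum_Sc_S\gamma_S
<\sum_Sc_S\langle W(t(S)),X_S\rangle\le\langle W(S^*),X\rangle ,
\]
which is a contradiction.
\end{proof}

\section{Optimality of the bounds}\label{sec:opt}

\subsection{Lower bounds}

The first lower bound comes from an elementary example with $C=I$.

\begin{lemma}\label{lem:frame}
$\kappa(d)\ge2d-1$.
\end{lemma}

\begin{proof}
Let $n=2d-1$ and $C=I$. Let $z_t$ have coordinates $\sqrt{2/d}\cos(2\pi jt/n)$ and $\sqrt{2/d}\sin(2\pi jt/n)$ for $1\le j\le\lfloor d/2\rfloor$, followed by $1/\sqrt d$ if $d$ is odd. These are unit vectors, and $\sum_tz_tz_t^T=(n/d)I$. If $t\notin S$, then
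\[
z_t^TW(S)z_t\le n/d-1<1=z_t^TW(t)z_t .
\]
So the only dominating set is $[n]$.
\end{proof}

\begin{theorem}\label{th:avg}
$\liminf_{d\to\infty}\overline\kappa(d)/d\ge2$.
\end{theorem}

\begin{proof}
Fix $\rho,\delta\in(0,1)$. For large $d$, take $n$, $G$, $R_S$, $f$ and $\phi$ as in Appendix Lemma \ref{lem:random}, and put $C=G^TG+\rho I$. Then
\[
W(S)=G_S(G_S^TG_S+\rho I)^{-1}G_S^T=I-\rho R_S .
\]
Let $S$ be a dominating random set, and put $Y=\E R_S$. Then $Y\le R_{\{t\}}$ for each $t$, so that
\[
z_t^TYz_t\le\frac{\|z_t\|^2}{\|z_t\|^2+\rho}\le1 .
\]
Summing over $t$ gives $\tr(YGG^T)\le n$. By the first part of the lemma, $\E f(S)=\tr(Y)/d\le1/(1-\delta)$. The function $\phi$ is convex and decreasing, so the second part and Jensen's inequality give
\[
\frac{\E|S|}{d}\ge\phi\bigl(\E f(S)+2\delta\bigr)\ge\phi\Bigl(\frac1{1-\delta}+2\delta\Bigr).
\]
The right side tends to $2$ as $\rho,\delta\to0$.
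\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Main Theorem]\label{th:main}
For all $d,m\ge1$ the following statements hold.
\begin{enumerate}
\item $N(d,m)=\kappa(d)\,m$, where
\[
2d-1\le\kappa(d)\le\min\{4d-1,\ d(d+1)/2\}.
\]
In particular $N(1,m)=m$ and $N(2,m)=3m$.
\item $\overline N(d,m)=\overline\kappa(d)\,m$, where $\overline\kappa(d)\le2d$, and $\overline\kappa(d)/d\to2$ as $d\to\infty$.
\item The lower bounds already hold for models that consist of finitely many signals in white Gaussian noise.
\end{enumerate}
\end{theorem}

\begin{proof}
The two identities and item 3 are Theorem \ref{th:red}. The bounds in item 1 are Lemma \ref{lem:frame} and Theorems \ref{th:4d} and \ref{th:quad}. Those in item 2 are Theorems \ref{th:2d} and \ref{th:avg}.
\end{proof}

The first consequence is that the matrix supremum of \cite{CF} is approached as fast as the scalar suprema are approached uniformly in the direction, except for a factor $4d$ in the number of test points.

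\begin{corollary}
Suppose that an unbiased estimator with finite covariance exists, and let $\Sigma$ be the least covariance, see \cite{CF}, Theorems 6.1 and 7.3. Suppose that for each $a\in\R^d$ the supremum of the scalar Barankin bounds for $a^T\g$ with $m$ test points is at least $c\,a^T\Sigma a$. Then for each $0<c'<c$ there is a set $\tau$ with $|\tau|\le(4d-1)m$ and $c'\Sigma\le V(\tau)\le\Sigma$.
\end{corollary}

\begin{proof}
By \eqref{eq:V}, the scalar bound for $a^T\g$ with test points $\sigma$ is $a^TV(\sigma)a$. Apply \eqref{eq:dom} with $1-\epsilon=c'/c$.
\end{proof}

The second is that, on a subspace of finite dimension, linear approximation can match best $m$-term approximation with no loss at all.

\begin{corollary}
Let $\mathcal D$ be a finite subset of a real Hilbert space, and let $E$ be a subspace of dimension $d$. There is a set $\tau\subseteq\mathcal D$ with $|\tau|\le(4d-1)m$ such that
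\[
\operatorname{dist}(x,\operatorname{span}\tau)\le
\min_{\sigma\subseteq\mathcal D,\ |\sigma|\le m}\operatorname{dist}(x,\operatorname{span}\sigma)
\qquad\text{for all }x\in E .
\]
\end{corollary}

\begin{proof}
Part 1 of the proof of Theorem \ref{th:red} uses only the Hilbert space structure. Apply it with $U(\tau)=\operatorname{span}\tau$ and with $L$ the orthogonal projection onto $E\cong\R^d$. For $x\in E$ we then have $x^TV(\tau)x=\|x\|^2-\operatorname{dist}(x,U(\tau))^2$. Since $\mathcal D$ is finite, we may take $\epsilon=0$.
\end{proof}

The third extends volumetric spanners to arbitrarily correlated observations.

\begin{corollary}
Consider the regression $y_t=z_t^T\vartheta+\xi_t$, $t\in[n]$, where the $z_t$ span $\R^d$ and the errors are centered with any known positive definite covariance $C$. There is a set $S$ of at most $4d-1$ observations whose generalized least squares estimator $\widehat\vartheta_S$ satisfies $\operatorname{Var}(z_t^T\widehat\vartheta_S)\le\operatorname{Var}(y_t)$ for all $t\in[n]$.
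\end{corollary}

\begin{proof}
Take a dominating set $S$ from Theorem \ref{th:4d}. Since the $z_t$ span $\R^d$, the matrix $W(S)$ is invertible, and its inverse is the covariance of $\widehat\vartheta_S$. The inequality $W(S)\ge W(t)$ is equivalent to $z_t^TW(S)^{-1}z_t\le C_{tt}$.
\end{proof}

\appendix
\section{Appendix}

Two standard facts about a matrix $X$ with independent $\mathcal N(0,1)$ entries are used, see \cite{DS}. Let $x>0$.
\begin{itemize}
\item If $X$ is $d\times n$ with $d\le n$, then its least singular value is below $\sqrt n-\sqrt d-x$ with probability at most $e^{-x^2/2}$.
\item A function of $X$ that is $\ell$-Lipschitz in the Frobenius norm falls below its mean by more than $x$ with probability at most $e^{-x^2/(2\ell^2)}$.
\end{itemize}
The resolvent computation below is the usual one behind the Marchenko--Pastur law.

\begin{lemma}\label{lem:random}
Fix $\rho,\delta\in(0,1)$, and put $\phi(x)=1/x+1-\rho-\rho x$ for $x>0$. For all large $d$, with $n=\lfloor d^{3/2}\rfloor$, there is a $d\times n$ matrix $G$ with the following properties, where $R_S=(G_SG_S^T+\rho I)^{-1}$ and $f(S)=\tr(R_S)/d$.
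\begin{enumerate}
\item $GG^T\ge(1-\delta)(n/d)\,I$.
\item $|S|/d\ge\phi(f(S)+2\delta)$ for all $S\subseteq[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=X/\sqrt d$. Since $d/n\to0$, the first fact with $x=\sqrt d$ shows that item 1 holds with probability tending to one.

Fix $S$. Let $\mu$ be the mean of $f(S)$ with respect to $X$, and put $\nu=\mu+1/(\rho d)$. For $t\in S$ put $x_t=z_t^TR_{S\setminus\{t\}}z_t$. The matrix $R_{S\setminus\{t\}}-R_S$ has rank at most one and lies between $0$ and $I/\rho$. Since $z_t$ is independent of $R_{S\setminus\{t\}}$, the mean of $x_t$ equals that of $f(S\setminus\{t\})$, which is at most $\nu$. By the Sherman--Morrison formula,
\[
d-\rho\tr(R_S)=\sum_{t\in S}z_t^TR_Sz_t=\sum_{t\in S}\frac{x_t}{1+x_t}.
\]
Taking means and using the concavity of $x/(1+x)$, we obtain
\[
1-\rho\nu\le1-\rho\mu\le\frac{|S|}{d}\,\frac{\nu}{1+\nu},
\]
that is, $|S|/d\ge\phi(\nu)$.

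The gradient of $f(S)$ with respect to $G_S$ is $-(2/d)R_S^2G_S$. It has at most $d$ non-zero singular values, and each is at most $d^{-1}\rho^{-3/2}$. Hence $f(S)$, as a function of $X$, is Lipschitz with constant $d^{-1}\rho^{-3/2}$. By the second fact, the probability that some $f(S)$ falls below its mean by more than $\delta$ is at most
\[
2^n\exp(-\delta^2\rho^3d^2/2),
\]
which tends to zero. Outside this event, and for $d\ge1/(\rho\delta)$, we have $\nu\le f(S)+2\delta$ for every $S$. Since $\phi$ is decreasing, item 2 follows.
\end{proof}

\end{document}
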